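# A Short Proof and a Correction of the Equilibrium Timing Theorem for Rollover Data Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Duan model two wireless service providers (WSPs) that commit to dates for introducing a rollover data plan. Their main theorem gives the equilibrium dates in a mild-loss case and in three regimes of the new user population. We keep their assumptions that churn is faster than new user arrival and that the users' cost reduction is bounded. One inequality then shows that the smaller WSP's first-order condition rules out all of its deviations, and the market share thresholds follow from the convexity of one function. This proves the mild-loss case and the large and small regimes in full. The medium regime is false as printed. We give two counterexamples and replace it by necessary and sufficient conditions. The same inequality applies to shared data plans under the corresponding bound on the cost reduction.

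**Index Terms.** Network economics, rollover data plan, timing game, Nash equilibrium.

## 1 Introduction

A rollover data plan lets a subscriber spend leftover quota in the following month, and a shared data plan lets a family pool its quotas. A WSP that introduces either plan gives up overage charges at once and wins customers only gradually. When should it do so if a rival has the same option?

Wang and Duan [1] formulate this question as a timing game. Their main result [1, Theorem 3.1] describes when both WSPs upgrade immediately, when the smaller one leads, and when neither upgrades. The only earlier proof we know is [1, Appendix A], which treats several parameter ranges separately and compares leader and follower profits through implicit thresholds. Their churn model builds on the 4G upgrade game of Duan, Huang and Walrand [2]. Wang, Gao and Huang [3] study rollover competition with pricing decisions. Adoption games with committed dates go back to Reinganum [4], and we follow the usual approach to such games of optimizing separately before and after the rival's date. Fudenberg and Tirole [5] study the preemption that arises without commitment.

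In this paper, we give a shorter argument. The model, the follower's optimal delay and the equations defining the thresholds are due to [1], but no result of [1] is assumed. Under the assumptions of [1], recalled in Section 2, our contributions are as follows.

- *One inequality for all deviations:* If the smaller WSP does not gain from a slight delay, then it does not gain from waiting until after its rival either. This comparison is named in [1, Lemma 3.1] but is not carried out in [1, Appendix A]. Once it is settled, the equilibrium is decided by two signs.
- *Correction of the medium regime:* Both assertions of [1] about this regime can fail, so that part cannot be proved as printed. We determine exactly when each holds. All other parts of the theorem are proved with their original thresholds.
- *A common treatment of both plans:* The shared data plan changes two coefficients in each WSP's payoff and needs no new best response analysis.

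Section 2 sets up the model. Sections 3 and 4 treat rollover and shared data plans, and Section 5 concludes. The appendices locate the thresholds.

## 2 System Model and Problem Formulation

WSPs 1 and 2 have market shares $\eta_1\le\eta_2$ with $\eta_1+\eta_2=1$, and $j$ denotes the rival of $i$. The pool of new users has relative size $\eta_0\ge0$. Existing users churn at rate $\lambda$, new users arrive at rate $\lambda_0$, and profit is discounted at rate $S>0$. As in [1], we assume $0<\lambda_0<\lambda$.

We measure time in units of $1/S$. Each WSP chooses a date $t_i\in[0,\infty]$, and *equilibrium* means a pure Nash equilibrium $(t_1,t_2)$. Table 1 lists the remaining notation.

**Table 1: Normalized Parameters**

| Symbol | Description |
|---|---|
| $a=\lambda/S,\ b=\lambda_0/S$ | churn rate and arrival rate |
| $c>1$ | expected bill before the upgrade divided by that after it |
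| $m=c-1-a$ | overage loss net of churn |
| $n=b\eta_0/2$ | initial inflow of new users per WSP |
| $q=(b+1)/(a-b)$ | an exponent used in the thresholds |

### 2.1 Problem Formulation for Rollover Data Plan

Here $c=\mathbb EC_h/\mathbb EC_h^r$ is the ratio of a heavy user's expected bills. The standing bound of [1] is
$$c<2a+1,\quad\text{that is,}\quad m<a. \tag{1}$$

Up to a positive factor, the profits [1, (13)–(14)] are the discounted integrals of the following revenue flows. Before any upgrade, WSP $i$ earns $c\eta_i$. Suppose the upgrades are $d$ apart, and let $s$ be the time since the first. Put $u=\min(s,d)$ and $\nu(s)=\frac{\eta_0}{2}(e^{-bd}-e^{-bs})^+$, where $z^+=\max(z,0)$.

- If WSP $i$ leads, it earns $\eta_i+\eta_j(1-e^{-au})+\eta_0(1-e^{-bu})+\nu(s)$.
- If WSP $i$ follows, it earns $c\eta_ie^{-as}$ for $s<d$, and $\eta_ie^{-ad}+\nu(s)$ for $s\ge d$.

Let $U_i$ be WSP $i$'s profit minus its no-upgrade profit $c\eta_i$. Then $U_i(\infty,\infty)=0$, and otherwise
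$$U_i=\begin{cases}e^{-t_i}L_i(t_j-t_i),&t_i\le t_j,\\ e^{-t_j}F_i(t_i-t_j),&t_i\ge t_j,\end{cases} \tag{2}$$
where $L_i$ and $F_i$ are its gains as leader and follower, valued at the first upgrade. We have
$$\int_0^\infty e^{-s}(1-e^{-ku})\,ds=\int_0^d ke^{-(k+1)s}ds,\qquad \int_0^\infty e^{-s}\nu(s)\,ds=\frac{n\,e^{-(b+1)d}}{b+1}.$$
Integrating the flows therefore gives
$$L_i(d)=M_i+\int_0^d e^{-s}\ell_i(s)\,ds,\qquad \ell_i(s)=a\eta_je^{-as}+ne^{-bs}, \tag{3}$$
$$F_i(d)=M_i+\int_0^d e^{-s}f_i(s)\,ds,\qquad f_i(s)=\mu_ie^{-as}-ne^{-bs}, \tag{4}$$
with
$$M_i=\frac{n}{b+1}-(c-1)\eta_i,\qquad \mu_i=m\eta_i. \tag{5}$$

### 2.2 Problem Formulation for Shared Data Plan

Here $c=\mathcal D/\mathcal E$ is the ratio of the families' expected bills, and the standing bound of [1] is
$$c<4a+1. \tag{6}$$
Families split between the two WSPs move to the new plan only gradually. In the profits [1, (22)–(23)], this adds a flow $\sigma e^{-as}$, with $\sigma=(c-1)\eta_1\eta_2$, from a WSP's own upgrade onward. Thus (2)–(4) hold with
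$$M_i=\frac{n}{b+1}-(c-1)\eta_i+\frac{\sigma}{a+1},\qquad \mu_i=m\eta_i-\sigma=\eta_i\big((c-1)\eta_i-a\big). \tag{7}$$

## 3 Timing Equilibrium for Rollover Data Plan

We first find the best responses and then read off the equilibrium timing. Let
$$d_i=\begin{cases}0,&\mu_i\le n,\\[2pt] \dfrac{\log(\mu_i/n)}{a-b},&\mu_i>n,\end{cases}$$
with $d_i=\infty$ if $\mu_i>n=0$. In the original time unit, a positive $d_i$ is the delay $\log\kappa_i/(\lambda-\lambda_0)$ of [1], where $\kappa_i=\mu_i/n$.

Beyond (2)–(4), the next lemma and proposition use only the facts
$$d_1\le d_2,\qquad \mu_1\le a\eta_2,\qquad M_2\le M_1, \tag{8}$$
which follow from $\eta_1\le\eta_2$, (1) and (5). Define
$$H(s)=L_1(s)+e^{-s}\ell_1(s)=L_1(\infty)+\frac{a^2\eta_2}{a+1}e^{-(a+1)s}+\frac{bn}{b+1}e^{-(b+1)s}. \tag{9}$$
This function decreases to $H(\infty)=L_1(\infty)$.

**Lemma 3.1.**

(I) *If $t_j<\infty$, then $t_j+d_i$ is a best date for WSP $i$ in $[t_j,\infty]$. It is strictly better than $t_j$ if $d_i>0$.*

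(II) *If $t_2=d\in(0,\infty]$ and $d\ge d_1$, then $t_1=0$ is a best response if and only if $H(d)\ge0$.*

**Proof:** Since $a>b$, we have $f_i(s)>0$ for $0\le s<d_i$ and $f_i(s)\le0$ for $s\ge d_i$. This proves (I).

For $d=\infty$, (II) follows from $U_1=e^{-t_1}H(\infty)$. Let $d<\infty$. On $[0,d]$,
$$\frac{\partial U_1}{\partial t_1}=-e^{-t_1}H(d-t_1).$$
If $H(d)<0$, a slight delay is profitable. If $H(d)\ge0$, the derivative is nonpositive throughout, so $0$ is a best date in $[0,d]$. By (I), it remains to show that $L_1(d)\ge e^{-d}F_1(d_1)$.

By (8), both $\ell_1$ and $\ell_1-f_1=(a\eta_2-\mu_1)e^{-as}+2ne^{-bs}$ are nonincreasing. Since $f_1(d)\le0$, it follows that $\ell_1(s)-\ell_1(d)\ge f_1(s)^+$ on $[0,d]$. The condition $H(d)\ge0$ reads $L_1(d)\ge-e^{-d}\ell_1(d)$. Hence
$$\begin{aligned}
e^dL_1(d)&=L_1(d)+(e^d-1)L_1(d)\\
&\ge L_1(d)-(1-e^{-d})\ell_1(d)\\
&=M_1+\int_0^d e^{-s}\big(\ell_1(s)-\ell_1(d)\big)\,ds\\
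&\ge M_1+\int_0^d e^{-s}f_1(s)^+\,ds=F_1(d_1).\qquad\blacksquare
\end{aligned}$$

Write $G=H(d_2)$. The signs of $\mu_2-n$ and $G$ now supply an equilibrium in every case.

**Proposition 3.1.**

- *$(0,0)$ is an equilibrium if and only if $\mu_2\le n$.*
- *If $\mu_2>n$, then $(0,d_2)$ is an equilibrium if and only if $G\ge0$.*
- *$(\infty,\infty)$ is an equilibrium if and only if $L_1(\infty)\le0$. This holds whenever $G\le0$.*

**Proof:** The first two items follow from Lemma 3.1 and $d_1\le d_2$. Against $t_j=\infty$, WSP $i$ gets $e^{-t_i}L_i(\infty)$. Also $L_2(\infty)\le L_1(\infty)\le G$, because $M_2\le M_1$, $\ell_2\le\ell_1$ and $H$ decreases. This gives the third item. $\blacksquare$

For $m>0$, we measure the new user population by
$$\theta=\frac nm=\eta_0\Big/\left[\frac{2S}{\lambda_0}\left(\frac{\mathbb EC_h}{\mathbb EC_h^r}-\frac{\lambda+S}{S}\right)\right].$$
Then $\mu_2\le n$ means $\eta_2\le\theta$. If $\eta_2\ge\theta$, substituting $e^{-(a-b)d_2}=\theta/\eta_2$ into (9) gives $G=G(\eta_1)$, where
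$$G(x)=\frac{2m\theta}{b+1}-(a+m)x+\frac{a(1-x)}{a+1}+\left(\frac{a^2}{a+1}+\frac{bm}{b+1}\right)\frac{\theta^{q+1}}{(1-x)^q},\qquad 0\le x<1. \tag{10}$$
The equations $G(1/2)=0$ and $G(x)=0$ are the threshold equations (30) and (32) of [1].

**Theorem 3.1.** *Assume $0<\lambda_0<\lambda$ and (1).*

- *If $m\le0$ (mild loss), then $(0,0)$ is an equilibrium.*
- *If $m>0$, the equation $G(1/2)=0$ has a unique solution $\theta=\bar\theta$. It lies in $(0,1/2)$, and the following hold.*

  1. *Large $\eta_0$ regime ($\theta\ge1$): $(0,0)$ is an equilibrium.*
  2. *Medium $\eta_0$ regime ($\bar\theta<\theta<1$): $(0,0)$ is an equilibrium if and only if $\eta_1\ge1-\theta$. For $\eta_1<1-\theta$, the profile $(0,d_2)$ is an equilibrium if and only if $G(\eta_1)\ge0$. The shares that fail this last test form an interval, on which $(\infty,\infty)$ is an equilibrium. The interval is empty if $\lambda\ge2\lambda_0$. If $\lambda<2\lambda_0$, it is nonempty for $\theta=1/2$ and all sufficiently small $m>0$.*
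  3. *Small $\eta_0$ regime ($0\le\theta\le\bar\theta$): $G$ has a least zero $\bar\eta_r\in(0,1/2]$. If $\eta_1<\bar\eta_r$, then $(0,d_2)$ is an equilibrium, with $d_2>0$. If both shares lie in $[\bar\eta_r,1-\bar\eta_r]$, then $(\infty,\infty)$ is an equilibrium.*

The proof is in Appendix A. The mild-loss case and regimes 1 and 3 are those of [1, Theorem 3.1]. For regime 2, [1] introduces a threshold $\underline\eta_r$ and asserts $(0,d_2)$ when $\eta_1<\underline\eta_r$, and $(0,0)$ otherwise. For $\theta>1/2$, the threshold used in [1, Appendix A] is $1-\theta$. For $\theta\le1/2$ it is at most $1/2$, and at $\theta=1/2$ it equals $1/2$ (Remark 3.1). The two assertions therefore compare with Theorem 3.1 as follows.

- *Simultaneous upgrade.* This assertion is true for $\theta\ge1/2$. It is false throughout the nonempty range $\bar\theta<\theta<1/2$, where $\eta_2>\theta$. For example, take $S=1$, $\lambda=3$, $\lambda_0=1$, $c=6$, $\eta_0=1.8$ and equal shares. Then $\theta=0.45$ and $G(1/2)=0.09125>0$, so the regime is medium. At $(0,0)$, either WSP gains $F_i(d_i)-M_i=1/400$ by waiting.
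- *Upgrade led by the smaller WSP.* This assertion is true if $\lambda\ge2\lambda_0$ and can fail otherwise. Take $S=1$, $\lambda=4$, $\lambda_0=3$, $c=6$, $\eta_0=1/3$ and $\eta_1=0.4$. Then $\theta=1/2$ and $G=-1.27+3.95/4.1472<0$, so WSP 1 gains by delaying. The failure persists for slightly larger $\theta$.

**Remark 3.1.** For $0<\theta\le1/2$, the argument in [1] compares each WSP's profits in the two roles through
$$L_i(d_j)-F_i(d_i)=\int_0^{d_j}e^{-s}\ell_i(s)\,ds-\int_0^{\infty}e^{-s}f_i(s)^+\,ds.$$
Both logarithmic delays are nonnegative exactly when $\eta_i\in[\theta,1-\theta]$. On this range the difference is continuous and strictly decreasing in $\eta_i$. It is nonnegative at $1/2$, where $d_i=d_j$ and $\ell_i\ge f_i$. It is nonpositive at $1-\theta$, where $d_j=0$. So it has a unique zero $\tilde\eta_r\in[1/2,1-\theta]$.

The threshold [1, (31)] has the form $\underline\eta_r=\max(1-\tilde\eta_r,\min(w,1-w))$ for a real number $w$, so $1-\tilde\eta_r\le\underline\eta_r\le1/2$. Thus WSPs with shares in $[\underline\eta_r,1-\underline\eta_r]$ do both weakly prefer leading to following, as [1] claims. This does not make $(0,0)$ an equilibrium, because a WSP whose rival upgrades at time $0$ cannot lead. The same phenomenon occurs in [4].

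**Remark 3.2.** Neither theorem can be read as asserting uniqueness. With equal shares and $m=n=0$, we have $L_1(\infty)=-a^2/(2a+2)<0$. By continuity, $(\infty,\infty)$ coexists with $(0,0)$ in parts of both the mild-loss case and the large regime.

However, if $n>0$ and $\mu_2\le n$, then $(0,0)$ is the only equilibrium in which some WSP upgrades. Indeed, $f_i<0$ on $(0,\infty)$ forces equal dates. A common positive date is excluded because
$$H(0)=\frac n{b+1}+(n-\mu_1)+a(\eta_2-\eta_1)>0,$$
so that WSP 1 would gain by moving slightly earlier.

## 4 Timing Equilibrium for Shared Data Plan

The coefficients (7) also satisfy (8). If $m\le0$, then $d_1=d_2=0$, and if $m>0$, then $\mu_1\le\mu_2$. By (6) and $\eta_1\le1/2$, we have $\mu_1\le a\eta_1\le a\eta_2$. Clearly $M_2\le M_1$. So Lemma 3.1 and Proposition 3.1 hold unchanged.

Put $x=\eta_1$ and $y=1-x$, so that $\mu_2=y((c-1)y-a)$. When $\mu_2>0$ and $\mu_2\ge n$, the quantity $H(d_2)$ equals
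$$G^s(x)=\frac{2n}{b+1}-(c-1)x+\frac{ay+(c-1)xy}{a+1}+\frac{a^2y}{a+1}\Big(\frac n{\mu_2}\Big)^{q+1}+\frac{bn}{b+1}\Big(\frac n{\mu_2}\Big)^{q}. \tag{11}$$
The equations $G^s(1/2)=0$ and $G^s(x)=0$ are (37) and (39) of [1].

**Theorem 4.1.** *Assume $0<\lambda_0<\lambda$ and (6). The tests of Proposition 3.1 hold for the shared data plan at every $\eta_0\ge0$. In particular:*

- *Mild loss or large $\eta_0$ regime ($m\le n$): $(0,0)$ is an equilibrium.*
- *Small $\eta_0$ regime: Suppose $c>2a+1$. Then $G^s(1/2)=0$ has a unique solution $n=\bar n>0$. If $n\le\min(\bar n,(c-1-2a)/4)$, then $G^s$ has a least zero $\hat\eta_s\in(0,1/2]$. In this case $(0,d_2)$ is an equilibrium for $\eta_1<\hat\eta_s$, and $(\infty,\infty)$ is an equilibrium for $\eta_1\ge\hat\eta_s$.*

The proof is in Appendix B. The two items recover the corresponding parts of [1, Theorem 4.1]. In the medium regime, the exact tests of Proposition 3.1 take the place of the threshold [1, (38)].

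## 5 Conclusion

Under the assumptions of [1], the smaller WSP's first-order condition decides whether it can lead from time $0$ in equilibrium. Together with convexity, this proves the rollover timing theorem outside the medium regime and gives the exact conditions inside it. Our results concern pure strategies and committed dates. A natural next step is to let the WSPs react to each other as in [5], where the common preference for leading in Remark 3.1 may produce preemption.

## Appendix A: Proof of Theorem 3.1

If $m\le0$ or $\theta\ge1$, then $\mu_2=m\eta_2\le n$, and Proposition 3.1 gives $(0,0)$.

Let $m>0$. By (10), $G$ is convex in $x$, continuous and strictly increasing in $\theta$, and positive at $x=0$. For $0<\theta<1$, substitution gives
$$G(1-\theta)=\frac{m\theta}{b+1}+(a+m)(2\theta-1),\qquad G'(1-\theta)=(a+m)\frac{2b-a}{a-b}. \tag{12}$$
At $\theta=0$ we have $G(1/2)=-\frac12\big(m+\frac{a^2}{a+1}\big)<0$. At $\theta=1/2$ we have $G(1/2)>0$ by (12). So $\bar\theta$ exists, is unique, and lies in $(0,1/2)$.

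*Small regime.* Here $\eta_2\ge1/2>\theta$ and $G(0)>0\ge G(1/2)$. Thus $G$ has a least zero $\bar\eta_r\in(0,1/2]$. It is positive on $[0,\bar\eta_r)$ and, by convexity, nonpositive on $[\bar\eta_r,1/2]$. Proposition 3.1 gives both claims.

*Medium regime.* The equilibrium tests are those of Proposition 3.1, and $\{G<0\}$ is an interval by convexity.

If $a\ge2b$, then (12) and convexity make $G$ nonincreasing on $[0,1-\theta]$. Moreover, $G$ is positive at $\min(1/2,1-\theta)$. This follows from $\theta>\bar\theta$ when $\theta\le1/2$, and from (12) when $\theta>1/2$. So no share fails the test.

If $a<2b$, set $\theta=1/2$ and $m=0$ in (10). The identities (12) still hold and give $G(1/2)=0<G'(1/2)$. Hence $G(x)<0$ for some $x\in(0,1/2)$. By continuity, this persists for all sufficiently small $m>0$. $\blacksquare$

## Appendix B: Proof of Theorem 4.1

Section 4 verified (8), so Proposition 3.1 applies. If $m\le n$, then $\mu_2\le m\eta_2\le n$, which gives the first item.

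Let $c>2a+1$. On $[0,1/2]$ we have $\mu_2\ge(c-1-2a)/4>0$, and the first inequality is strict for $x<1/2$. By (11), $G^s(1/2)$ increases continuously, strictly and without bound in $n$. At $n=0$ it is less than $a/2-(c-1)/4<0$. This gives $\bar n$.

For $n$ in the stated range, $G^s(0)>0\ge G^s(1/2)$. So $\hat\eta_s$ exists, and $G^s>0$ on $[0,\hat\eta_s)$.

The function $G^s(x)/x$ is convex on $(0,1/2]$. Its first three terms sum to an affine function plus a nonnegative multiple of $1/x$. Each of the last two is a nonnegative multiple of a product of negative powers of the positive affine functions $x$, $y$ and $(c-1)y-a$, and such a product is log-convex. Therefore $G^s\le0$ on $[\hat\eta_s,1/2]$, and Proposition 3.1 completes the proof. $\blacksquare$
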